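\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\sm}{{\smallsmile}}
\newcommand{\fr}{{\smallfrown}}
\newcommand{\n}{{\sim}}
\newcommand{\Ra}{\Rightarrow}
\newcommand{\imp}{\supset}
\newcommand{\PK}{\mathrm{PK}}
\newcommand{\ax}[1]{\mathsf{#1}}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\Leg}{\mathrm{Leg}}
\newcommand{\Refl}{\mathrm{Refl}}
\newcommand{\Col}{\mathrm{Col}}
\newcommand{\Same}{\mathrm{Same}}

\begin{document}

\title{The price of doing without classical negation\\ in sequent systems for negative modalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequent systems for negative modalities can be formulated without classical negation, and without the adjustment connectives that serve to recover it. We ask how much larger derivations become on that account, when cut is unrestricted and repeated subformulas are counted only once. For classical propositional logic the loss is known to be polynomial. We show that the fifteen logics of the modal cube fall into three groups. For ten of them, including K, T, K4, S4 and S5, and also for the logic of functional frames, classical negation and the adjustment connectives can be removed in polynomial time from any derivation of a sequent that does not contain them. For KB, KDB and KTB the removal has an exponential cost, unconditionally, and already for sequents of modal depth one. For K5 and KD5 the cost is superpolynomial unless classical extended Frege has feasible interpolation; it is polynomial if $\mathrm{NP}\subseteq\mathrm{P/poly}$ and extended Frege is polynomially bounded. In all these logics the adjustment connectives recover, up to a polynomial, whatever classical negation saves on such sequents, even where they cannot define it.
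\end{abstract}

\noindent\textbf{Keywords.} Negative modalities, classical negation, monotone sequent calculus, proof complexity.

\section{Counting the cost of denial}

\paragraph{Negation without complement}
Unnecessity, $\sm$, and impossibility, $\fr$, are respectively a paraconsistent and a paracomplete negation, and both enjoy the replacement property. Dod\'o and Marcos~\cite{DM} studied them over distributive lattices, along with two adjustment connectives whose job is to make classical reasoning available on demand. Lahav, Marcos and Zohar~\cite{LMZ} gave analytic sequent systems for eight logics of this kind, and determined which of the eight define a classical negation. For the sequents built from the lattice connectives and the two negations alone, which we shall call \emph{plain}, neither the adjustment connectives nor a classical negation add anything to what is derivable.

\paragraph{What a detour may save}
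That leaves open whether they add to what is \emph{feasibly} derivable. A proof of a plain sequent may go through lemmas such as $\Box(\varphi\imp\psi)$, which in general have no plain equivalent. Cut elimination and analyticity remove those lemmas, but they come with exponential bounds. So suppose that a reasoner gives up classical negation and keeps the full cut rule. Is anything lost? If so, do the adjustment connectives give it back?

\paragraph{Three answers}
We study these questions for the whole modal cube and for functional frames. We count repeated subformulas once, as is done for extended Frege systems. The results are collected in Theorem~\ref{main}. In eleven of the sixteen logics only a polynomial is lost. In KB, KDB and KTB an exponential is lost. In K5 and KD5 the answer depends on open problems of classical complexity theory, and the loss is superpolynomial if RSA is secure against polynomial-size circuits. In all sixteen the adjustment connectives make up for the loss. For the eight systems of~\cite{LMZ} all the answers are unconditional.

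\paragraph{Earlier work, and some debts}
Without modalities, our first question concerns the monotone sequent calculus. Atserias, Galesi and Pudl\'ak~\cite{AGP} used the slice functions of Berkowitz~\cite{Ber} to remove negation with a polynomial increase in the number of lines. A polynomial bound on the number of symbols came from~\cite{Jsort,BKKK}. Their method gives our Lemma~\ref{flat}. It does not by itself reach under a modality, because it fixes the number of true atoms, and this number changes from world to world. Recent work on modal languages without classical negation~\cite{GMS,Dvo} concerns expressive power. We know of no earlier polynomial simulation, or superpolynomial separation, between a modal sequent calculus with cut and its fragment without classical negation.

The extraction of monotone circuits from modal proofs is due to Hrube\v s~\cite{Hru}, following work on the feasible disjunction property such as~\cite{BP}. Je\v r\'abek~\cite{Jbb} has carried out extractions of this kind inside extended Frege, as we shall also do. He also proved that extended Frege simulates substitution Frege in the extensions of KB, and that substitution gives short proofs of modal clique--colouring tautologies~\cite{Jsf}. The easy half of our exponential separation, Lemma~\ref{short}, is a variant of those facts. What is new here is the simulations, and the lower bounds for the plain systems.

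\paragraph{The road ahead}
Section~\ref{systems} fixes the systems and states the theorem. Section~\ref{loan} shows how much classical reasoning every plain system can imitate. Section~\ref{free} contains the simulations, and Section~\ref{costly} the lower bounds. Section~\ref{adjust} turns to the adjustment connectives.

\section{Negative modalities and their sequent systems}\label{systems}

\subsection{Three languages}

\emph{Plain} formulas are built from propositional variables using $\top,\bot,\land,\lor,\sm,\fr$. In a Kripke model the lattice connectives are read classically at each world. The formula $\sm\varphi$ is true at $w$ iff $\varphi$ is false at some successor of $w$, and $\fr\varphi$ is true at $w$ iff $\varphi$ is false at every successor of $w$.

Sequents are pairs of finite sets of formulas. The system $\PK^-$, over plain formulas, has the axioms $p\Ra p$, weakening, cut, the usual classical rules for $\top,\bot,\land,\lor$, and the \emph{modal rules}
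\[
[\sm{\Ra}]\ \frac{\Gamma\Ra\varphi,\Delta}{\fr\Delta,\sm\varphi\Ra\sm\Gamma}
\qquad\qquad
[{\Ra}\fr]\ \frac{\Gamma,\varphi\Ra\Delta}{\fr\Delta\Ra\fr\varphi,\sm\Gamma}
\]
The system $\PK$ of~\cite{DM,LMZ} has in addition the adjustment connectives, written here $\circ$ and $\bullet$, with the rules
\[
\frac{\Gamma\Ra\varphi,\Delta\quad\Gamma\Ra\sm\varphi,\Delta}{\Gamma,{\circ}\varphi\Ra\Delta}\qquad
\frac{\Gamma,\varphi,\sm\varphi\Ra\Delta}{\Gamma\Ra{\circ}\varphi,\Delta}
\]
\[
\frac{\Gamma\Ra\varphi,\fr\varphi,\Delta}{\Gamma,{\bullet}\varphi\Ra\Delta}\qquad
\frac{\Gamma,\varphi\Ra\Delta\quad\Gamma,\fr\varphi\Ra\Delta}{\Gamma\Ra{\bullet}\varphi,\Delta}
\]
Finally, $\PK^\sim$ extends $\PK$ by a classical negation $\n$ with its two Gentzen rules. We write $\alpha\imp\beta$ for $\n\alpha\lor\beta$, and $\equiv$ for the corresponding biconditional.

\subsection{Sixteen classes of frames}

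Frame properties will be expressed by the following axiom schemes. The last column gives their familiar counterparts.
\[
\begin{array}{llll|l}
{[\ax D]}&\text{serial}&\fr\top\Ra&&\n\Box\n\top\\
{[\ax T]}&\text{reflexive}&\Ra\varphi,\sm\varphi&\varphi,\fr\varphi\Ra&\Box\chi\imp\chi\\
{[\ax F]}&\text{functional}&\sm\varphi\Ra\fr\varphi&\fr\varphi\Ra\sm\varphi&\Box\n\chi\equiv\n\Box\chi\\
{[\ax B]}&\text{symmetric}&\sm\sm\varphi\Ra\varphi&\varphi\Ra\fr\fr\varphi&\n\chi\imp\Box\n\Box\chi\\
{[\ax 4]}&\text{transitive}&\Ra\sm\varphi,\fr\sm\varphi&\fr\varphi,\sm\fr\varphi\Ra&\Box\chi\imp\Box\Box\chi\\
{[\ax 5]}&\text{euclidean}&\sm\varphi,\sm\sm\varphi\Ra&\Ra\fr\varphi,\fr\fr\varphi&\n\Box\chi\imp\Box\n\Box\chi
\end{array}
\]
Adding a set $X$ of schemes to the three systems gives $\PK X^-$, $\PK X$ and $\PK X^\sim$. We consider the sets in
\begin{gather*}
\X_1=\{\varnothing,\ax D,\ax T,\ax F,\ax4,\ax{D4},\ax{T4},\ax{45},\ax{D45},\ax{B45},\ax{T45}\},\\
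\X_2=\{\ax B,\ax{DB},\ax{TB}\},\qquad \X_3=\{\ax5,\ax{D5}\}.
\end{gather*}
Apart from $\ax F$, these give the fifteen logics of the modal cube.

The systems of~\cite{LMZ} use rules in place of these axioms, and identify the two negations in the functional case. The difference is immaterial here. Their rules derive our axioms, and each instance of one of their rules is obtained from a modal rule, weakenings, and linearly many cuts with our axioms.

\subsection{Measuring derivations}

A derivation is a sequence of sequents, so a line may be used many times. Its \emph{size} is the number of its lines, plus the sum of their cardinalities, plus the number of distinct subformulas occurring in it. Algorithms accordingly handle formulas as circuits.

Let $\mathrm HX$ be the Hilbert system over $\top,\bot,\land,\lor,\n,\Box$ with finitely many classical axiom schemes, the scheme K, the counterparts of the schemes in $X$, modus ponens and necessitation. With shared subformulas it is the circuit version of the extended Frege system for the logic in question (cf.~\cite{Jsf}). Read $\fr\varphi$ as $\Box\n\varphi$, $\sm\varphi$ as $\n\Box\varphi$, ${\circ}\varphi$ as $\n(\varphi\land\sm\varphi)$, ${\bullet}\varphi$ as $\n(\varphi\lor\fr\varphi)$, and sequents as implications. In the other direction, read $\Box\chi$ as $\n\sm\chi$. The usual rule-by-rule translations between $\PK X^\sim$ and $\mathrm HX$ then take polynomial time.

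We write EF for classical extended Frege. It is \emph{polynomially bounded} if all tautologies have EF proofs of polynomial size. It has \emph{feasible interpolation} if the following holds for disjoint tuples of variables $\bar x,\bar y,\bar z$. Whenever $\alpha(\bar x,\bar y)\land\beta(\bar x,\bar z)$ has an EF refutation of size $N$, some circuit of size $N^{O(1)}$ selects, on each input $\bar a$, an unsatisfiable formula among $\alpha(\bar a,\bar y)$ and $\beta(\bar a,\bar z)$. Kraj\'\i\v cek and Pudl\'ak~\cite{KP} showed that this fails if RSA is secure against polynomial-size circuits.

\begin{theorem}\label{main}
\leavevmode
\begin{enumerate}
\item For $X\in\X_1$, every $\PK X^\sim$-derivation of a plain sequent can be transformed in polynomial time into a $\PK X^-$-derivation of that sequent.
\item There are plain sequents $S_n$, of modal depth one and derivable in $\PK^-$, with the following property. For $X\in\X_2$ they have derivations of size $n^{O(1)}$ in $\PK X$, hence in $\PK X^\sim$, while all their derivations in $\PK X^-$ have size $2^{\Omega(n^{1/4})}$.
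\item For $X\in\X_3$, consider the assertion that each plain sequent with a $\PK X^\sim$-derivation of size $N$ has a $\PK X^-$-derivation of size $N^{O(1)}$. This assertion implies that EF has feasible interpolation. It is true if $\mathrm{NP}\subseteq\mathrm{P/poly}$ and EF is polynomially bounded.
\item For all sixteen $X$, every $\PK X^\sim$-derivation of a plain sequent can be transformed in polynomial time into a $\PK X$-derivation of that sequent.
\end{enumerate}
\end{theorem}

\section{Classical reasoning on loan}\label{loan}

A formula is \emph{flat} if it is built from plain formulas using $\n,\land,\lor$. A \emph{flat derivation} is a $\PK X^\sim$-derivation consisting of flat formulas. In such a derivation, the axioms from $X$ and the premises and conclusions of modal rules are plain sequents.

A \emph{literal} is a formula $\varphi$ or $\n\varphi$ with $\varphi$ plain. When $\n$ is applied to a literal we cancel a double negation. We define
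\[
\Box\varphi:=\n\sm\varphi,\qquad\Box\n\varphi:=\fr\varphi .
\]
Literals are thus closed under $\n$ and $\Box$. Inspection of the table shows that the plain instances of each axiom scheme amount to its familiar counterpart, with $\chi$ ranging over literals.

\subsection*{Step 1. Negation outside the modalities}

A \emph{lattice formula} is one built from variables using $\top,\bot,\land,\lor$. The threshold formula $T_k(z_1,\dots,z_m)$ is $\top$ if $k\le0$, is $\bot$ if $k>m$, and is otherwise
\[
T_k(z_1,\dots,z_{m-1})\lor\bigl(T_{k-1}(z_1,\dots,z_{m-1})\land z_m\bigr).
\]
Let $T_k^i$ be the threshold formula of the list with $z_i$ deleted. Induction on the length of the list gives polynomial derivations, without $\n$, of
\begin{equation}\label{th}
T_k\Ra z_i,T_k^i\qquad\text{and}\qquad z_i,T_k^i\Ra T_{k+1}.
\end{equation}

Fix $k$. With each classical formula $\alpha(\bar z)$ associate lattice formulas $\alpha^+$ and $\alpha^-$ as follows. Put $z_i^+=z_i$, $z_i^-=T^i_k$ and $(\n\alpha)^\pm=\alpha^\mp$. Let $(\cdot)^+$ commute with the lattice connectives, and let $(\cdot)^-$ turn each of them into its dual. Induction on $\alpha$, starting from (\ref{th}), yields
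\begin{align}
&T_k\Ra\alpha^+,\alpha^- &&\alpha^+,\alpha^-\Ra T_{k+1}\label{slice1}\\
&T_k\Ra\alpha,\alpha^- &&\alpha,\alpha^-\Ra T_{k+1}\label{slice2}
\end{align}
The derivations of (\ref{slice1}) do not use $\n$. For (\ref{slice2}) one treats $\alpha$ and $\n\alpha$ simultaneously.

\begin{lemma}[after \cite{AGP}]\label{flat}
A flat derivation of a plain sequent can be transformed in polynomial time into a $\PK X^-$-derivation of it.
\end{lemma}

\begin{proof}
For $z_1,\dots,z_m$ take the variables and the subformulas $\sm\varphi$, $\fr\varphi$ that occur in the derivation. For each line $\Gamma\Ra\Delta$ in turn, and all $0\le k\le m$, we derive $T_k,\Gamma^+\Ra\Delta^+,T_{k+1}$. Structural and lattice rules translate into themselves. The rules for $\n$ become cuts with (\ref{slice1}).

If the line is plain, then $\Gamma^+=\Gamma$ and $\Delta^+=\Delta$ for every $k$. Cuts on $T_0,\dots,T_{m+1}$ then recover the line itself. In particular we recover the premise of a modal rule, so we may apply the rule and weaken its conclusion. Axioms from $X$ need only be weakened. The last line is plain, so it too is recovered.
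\end{proof}

From now on, each simulation extends a single flat derivation polynomially many times, by a block of polynomial size each time. Earlier lines are reused and never copied. We write $\vdash\alpha$ once $\Ra\alpha$ has been added. The classical steps left implicit are instances of fixed tautologies, and inductions on subformulas such as replacement of equivalents and monotonicity of lattice formulas.

\subsection*{Step 2. Crossing one modality}

With classical negation the next lemma would be immediate, by distributing $\Box$ over $M$. That argument is not flat, since it boxes combinations of literals of opposite signs.

\begin{lemma}[Transfer]\label{transfer}
Let $M$ be a lattice formula and $\theta_0,\dots,\theta_m$ literals. From $\vdash M(\theta_1,\dots,\theta_m)\imp\theta_0$ one obtains
\[
\vdash M(\Box\theta_1,\dots,\Box\theta_m)\imp\Box\theta_0
\]
by a flat block constructible in polynomial time from $M$ and the literals.
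\end{lemma}

\begin{proof}
Let $\theta_i$ be $\psi_i$ or $\n\psi_i$, with $\psi_i$ plain. Take thresholds over the list $\psi_1,\dots,\psi_m$, and fix $0\le k\le m$. For a subformula $g$ of $M$, regard $g(\bar\theta)$ as a classical formula in the entries of that list. Let $g^+,g^-$ be the plain formulas associated with it in Step~1.

\textbf{[Case $\theta_0=\n\varphi$]} By induction on $g$ we derive
\begin{equation}\label{gate}
g(\Box\bar\theta),\ \fr(\varphi\land T_{k+1})\Ra\fr(\varphi\land g^-).
\end{equation}
If $g$ is the $i$-th variable and $\theta_i=\n\psi_i$, use $\fr\psi_i\Ra\fr(\varphi\land\psi_i)$. If instead $\theta_i=\psi_i$, then (\ref{th}) gives $\psi_i,\varphi\land T^i_k\Ra\varphi\land T_{k+1}$, and $[{\Ra}\fr]$ gives
\[
\fr(\varphi\land T_{k+1})\Ra\fr(\varphi\land T_k^i),\sm\psi_i .
\]
This suffices because $\Box\theta_i=\n\sm\psi_i$. For $g=\top$ use $\Ra\fr(\varphi\land\bot)$; the case $g=\bot$ is trivial. Conjunctions and disjunctions are handled, respectively, by
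\begin{gather*}
\fr(\varphi\land g_1^-),\fr(\varphi\land g_2^-)\Ra\fr(\varphi\land(g_1^-\lor g_2^-)),\\
\fr(\varphi\land g_j^-)\Ra\fr(\varphi\land(g_1^-\land g_2^-))\qquad(j=1,2).
\end{gather*}

The hypothesis and (\ref{slice2}) give $\varphi\land T_k\Ra\varphi\land M^-$. This sequent is plain, so $[{\Ra}\fr]$ applies to it. Together with (\ref{gate}) we get
\[
M(\Box\bar\theta),\ \fr(\varphi\land T_{k+1})\Ra\fr(\varphi\land T_k).
\]
Start from $\Ra\fr(\varphi\land\bot)$ and cut for $k=m,\dots,0$. We arrive at $M(\Box\bar\theta)\Ra\fr(\varphi\land\top)$, and hence at $M(\Box\bar\theta)\Ra\fr\varphi$.

\textbf{[Case $\theta_0=\varphi$]} The dual induction, with $[\sm{\Ra}]$, gives
\[
g(\Box\bar\theta),\ \Box(\varphi\lor T_k)\Ra\Box(\varphi\lor g^+).
\]
Here an input $\theta_i=\n\psi_i$ is handled by applying the rule to $\varphi\lor T_k\Ra\varphi\lor T_k^i,\psi_i$. The hypothesis and (\ref{slice2}), applied to $\n M(\bar\theta)$, give the plain sequent $\varphi\lor M^+\Ra\varphi\lor T_{k+1}$. Hence $M(\Box\bar\theta),\Box(\varphi\lor T_k)\Ra\Box(\varphi\lor T_{k+1})$, and we cut for $k=0,\dots,m$.
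\end{proof}

\section{Frames over which negation comes for free}\label{free}

Transfer cannot be applied line by line to a given derivation, whose boxes contain arbitrary formulas. We shall instead use that derivation as a blueprint for lattice formulas. Every boxed formula in it is replaced by a flat formula, built from a short list of literals determined by the end-sequent.

\subsection{The closure of a proof}\label{closure}

Fix a $\PK X^\sim$-derivation of a plain sequent, and let $\sigma$ be the implication expressing that sequent. Let $\bar p=p_1,\dots,p_n$ be the variables of $\sigma$. Translate the derivation into an $\mathrm HX$-proof $\Pi$ of $\sigma$, substituting $\bot$ for all other variables. By Lemma~\ref{flat}, it suffices to obtain $\vdash\sigma$.

Let $\theta_1=\n\top$. Let $\theta_2,\dots,\theta_m$ list, in order of modal depth, the other literals $\n\varphi$ such that $\fr\varphi$ occurs in $\sigma$ and the literals $\varphi$ such that $\sm\varphi$ occurs in $\sigma$. Put $b_i=\Box\theta_i$. There are classical formulas $\Theta_i$ such that
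\[
\sigma=\Theta_0(\bar p,\bar b),\qquad\theta_i=\Theta_i(\bar p,\bar b)\quad(1\le i\le m),
\]
and for $i\ge1$ only $b_1,\dots,b_{i-1}$ are used in $\Theta_i$. These are identities in the language of $\mathrm HX$. Between flat formulas they hold up to double negations. If $\ax D\in X$, then $\vdash\n b_1$.

Let $S$ be the set of subformulas of $\Pi$ and of $\Box\n\top$. Given bits $\bar z$, take the lines of $\Pi$ together with those $\theta_i$ for which $z_i=1$. Close this set, inside $S$, under modus ponens and, if $\ax4\in X$, under the passage from $\chi$ to $\Box\chi$. Computing the closure in $|S|$ stages gives lattice formulas $H_\chi(\bar z)$, of polynomial size, which say that $\chi$ belongs to it. The following have polynomial classical proofs:
\begin{equation}\label{horn}
\begin{gathered}
H_\lambda\ \text{ for each line $\lambda$ of $\Pi$},\qquad z_i\imp H_{\theta_i},\\
H_\alpha\land H_{\alpha\imp\beta}\imp H_\beta,\qquad H_\chi\imp H_{\Box\chi}\ \text{ if }\ax4\in X.
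\end{gathered}
\end{equation}
Indeed, by induction on $a$, using thresholds, one proves that if stage $a+1$ differs from stage $a$ then it has at least $a+1$ members. So stage $|S|$ is provably closed.

Conversely, suppose that the clauses (\ref{horn}) have been derived with formulas $G_\chi$ in place of $H_\chi$ and $\zeta_i$ in place of $z_i$, possibly under a common hypothesis. Induction on the stages then gives $H_\chi(\bar\zeta)\imp G_\chi$ under that hypothesis. We refer to this as \emph{minimality}.

An \emph{evaluation} is a map from $S$ to flat formulas that commutes with the classical connectives. It sends classical axioms to classical axioms and respects modus ponens. To derive the images of all lines of $\Pi$, we therefore need only look at the modal axioms and at necessitation.

\subsection{Arbitrary, serial and reflexive frames}

\begin{lemma}\label{KDT}
Theorem~\ref{main}(1) holds for $X\in\{\varnothing,\ax D,\ax T\}$.
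\end{lemma}

\begin{proof}
For $0\le j\le m$, write $H^j_\chi$ for $H_\chi(b_1,\dots,b_j,\bot,\dots,\bot)$. Define an evaluation by $e_j(p_r)=p_r$ and
\[
e_j(\Box\chi)=\begin{cases}H^j_\chi\land e_j(\chi)&\text{if }\ax T\in X,\\ H^j_\chi&\text{otherwise.}\end{cases}
\]
We derive $C_j:=\bigwedge_{i\le j}(H^j_{\theta_i}\imp b_i)$ by induction on $j$. The conjunction $C_0$ is empty. Suppose $\vdash C_j$.

First, induction on $i$ gives $\vdash e_j(\Box\theta_i)\equiv b_i$ for $i\le j$, and $\vdash e_j(\theta_i)\equiv\theta_i$ for $i\le\min(j+1,m)$. This uses $C_j$, (\ref{horn}) and, in the reflexive case, the axiom $b_i\imp\theta_i$.

Second, $\vdash e_j(\lambda)$ for every line $\lambda$ of $\Pi$. Axiom K and necessitation are covered by (\ref{horn}), and axiom $\ax T$ by the definition of $e_j$. The image of axiom $\ax D$ is $\n H^j_{\theta_1}$. For $j\ge1$ it follows from $\n b_1$. For $j=0$ it is a formula without variables, and it is true, because the closure of the lines of $\Pi$ consists of theorems of a consistent logic.

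If $j<m$, minimality with $G_\chi=e_j(\chi)$ now yields
\[
\vdash H_{\theta_i}(\theta_1,\dots,\theta_{j+1},\bot,\dots,\bot)\imp\theta_i\qquad(i\le j+1),
\]
and Transfer gives $\vdash C_{j+1}$. If $j=m$, we have $\vdash e_m(\sigma)$ and $\vdash e_m(\sigma)\equiv\sigma$.
\end{proof}

\subsection{Functionality}

\begin{lemma}
Theorem~\ref{main}(1) holds for $X=\ax F$.
\end{lemma}

\begin{proof}
Define evaluations by $e_j(p_r)=\Box^jp_r$ and $e_j(\Box\chi)=e_{j+1}(\chi)$. They send the modal axioms to instances of fixed tautologies. If $\Pi$ has $L$ lines, induction on $a$ therefore gives $\vdash e_j(\lambda)$ for the $a$-th line $\lambda$ and all $j\le L-a$. Only indices up to $L+|S|$ are involved.

By $[\ax F]$, the operation $\Box$ provably commutes with $\n$ on literals. By Transfer it preserves provable equivalence of literals, and it preserves the fact that a literal is equivalent to the conjunction of two others, or to $\top$. Passing to complements gives the same for disjunctions and for $\bot$. Hence each $\Box^j$ commutes with $\n$ on literals and with the lattice connectives on plain formulas. Induction on the plain subformulas $\varphi$ of the end-sequent gives $\vdash e_j(\varphi)\equiv\Box^j\varphi$. So $\vdash e_0(\sigma)\equiv\sigma$.
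\end{proof}

\subsection{Transitivity}\label{trans}

Assume $\ax4\in X$. Induction on modal depth is no longer available, for a successor may satisfy the very same boxes as the present world. We shall make such successors reveal their variables, one at a time, through plain formulas.

Fix $i$. Define plain formulas $\varphi_r$, and literals $\eta_r$ and $t_{ir}$, for $1\le r\le n$:
\[
\begin{array}{l|lll}
&\varphi_r&\eta_r&t_{ir}\\\hline
\theta_i=\varphi_0&\varphi_{r-1}\lor(p_r\land\sm(\varphi_{r-1}\lor p_r))&\varphi_{r-1}\lor p_r&\Box\eta_r\\
\theta_i=\n\varphi_0&\varphi_{r-1}\land(p_r\lor\fr(\varphi_{r-1}\land p_r))&\n(\varphi_{r-1}\land p_r)&\n\Box\eta_r
\end{array}
\]
In the first case put $\rho_r=\varphi_r$ and $\ell_r=p_r$. In the second put $\rho_r=\n\varphi_r$ and $\ell_r=\n p_r$. In both cases $\rho_0=\theta_i$ and
\begin{equation}\label{sel}
\vdash\eta_r\equiv\rho_{r-1}\lor\ell_r,\qquad\vdash\rho_r\equiv\rho_{r-1}\lor(\ell_r\land\n\Box\eta_r).
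\end{equation}
Write $\theta_i'$ for the literal $\rho_n$, and $\bar t_i$ for $t_{i1},\dots,t_{in}$.

Let $\xi_1,\dots,\xi_N$ list $\theta_1,\dots,\theta_m$, followed by the literals $\eta_r$ belonging to all the indices $i$. Put $c_s=\Box\xi_s$ and
\begin{gather*}
\Refl:=\bigwedge_{s\le N}(c_s\imp\xi_s),\qquad
\Leg(\bar x):=\bigwedge_{1\le j\le m}\bigl(b_j\imp\Theta_j(\bar x,\bar b)\bigr),\\
W_i:=\Leg(\bar t_i)\land\n\Theta_i(\bar t_i,\bar b).
\end{gather*}
Call $\bar x$ \emph{legal} when $\Leg(\bar x)$ holds. Thus $W_i$ says that $\bar t_i$ is a legal counterexample to $\theta_i$. Note that $W_i$ is a classical combination of $\bar c$ alone.

\begin{lemma}\label{select}
\textup{(a)} $\vdash\theta_i\imp\theta_i'$.\quad
\textup{(b)} $\vdash\Box\theta_i'\imp b_i$.\quad
\textup{(c)} $\vdash\Refl\land\n W_i\imp\theta'_i$.
\end{lemma}

\begin{proof}
(a) By (\ref{sel}), $\vdash\rho_{r-1}\imp\rho_r$.

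(b) By (\ref{sel}), $\vdash\rho_r\imp\eta_r$ and $\vdash\rho_r\land\Box\eta_r\imp\rho_{r-1}$. Transfer both implications and use $\Box\eta_r\imp\Box\Box\eta_r$. This gives $\vdash\Box\rho_r\imp\Box\rho_{r-1}$.

(c) Assume $\Refl$ and $\n\theta_i'$, so that $\n\rho_r$ holds for all $r\ge0$. From $\n\rho_r$ we get $\ell_r\imp\Box\eta_r$. From $\Refl$ and $\n\rho_{r-1}$ we get the converse. Hence $p_r\equiv t_{ir}$ for all $r$. Since $\Refl$ implies $\Leg(\bar p)$, and $\n\theta_i$ holds, $W_i$ follows.
\end{proof}

\begin{lemma}\label{K4}
Theorem~\ref{main}(1) holds for $X\in\{\ax4,\ax{D4},\ax{T4}\}$.
\end{lemma}

\begin{proof}
Put $d_s=\xi_s\land c_s$, and
\[
C:=\bigwedge_i\bigl(H_{\theta_i}(\bar b)\imp b_i\bigr),\qquad
C':=\bigwedge_i\bigl(H_{\theta_i}(\bar b)\imp b_i\lor W_i\bigr).
\]

\textbf{[Consequences of $C$]} Let $e$ be defined like $e_m$ in Lemma~\ref{KDT}, and reason under the hypothesis $C$. As in that lemma, we get $e(\Box\theta_i)\equiv b_i$ and $e(\theta_i)\equiv\theta_i$, and then $e(\lambda)$ for every line $\lambda$. Axiom $\ax4$ is covered by the last clause of (\ref{horn}). The formulas $G_\chi=e(\chi)\land H_\chi(\bar b)$ satisfy all the clauses (\ref{horn}), with inputs $d_1,\dots,d_m$. By minimality,
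\begin{equation}\label{cons}
\vdash C\imp\sigma\qquad\text{and}\qquad\vdash C\land H_{\theta_i}(d_1,\dots,d_m)\imp\theta_i .
\end{equation}

\textbf{[$C'$ implies $C$]} We treat the legal tuples among $\bar t_1,\dots,\bar t_m$ as a cluster. Define evaluations $e_1,\dots,e_m$ simultaneously, by $e_l(p_r)=t_{lr}$ and $e_l(\Box\chi)=v_\chi$, where for $\chi\in S$
\[
v_\chi:=H_\chi(\bar b)\land\bigwedge_{1\le l\le m}\bigl(\Leg(\bar t_l)\imp e_l(\chi)\bigr).
\]
Reason under $C'$. By induction on $i$ we show that $e_l(\theta_i)\equiv\Theta_i(\bar t_l,\bar b)$ and $v_{\theta_i}\equiv b_i$. The first equivalence follows from the induction hypothesis. If $b_i$ holds, then $v_{\theta_i}$ holds by (\ref{horn}) and the definition of $\Leg$. If $v_{\theta_i}$ holds, then $H_{\theta_i}(\bar b)$ holds and $W_i$ fails, so $C'$ gives $b_i$.

Next, $\Leg(\bar t_l)\imp e_l(\lambda)$ holds for all $l$ and all lines $\lambda$, by induction along $\Pi$. Axiom K and necessitation follow from (\ref{horn}) and the form of $v_\chi$. Axiom $\ax4$ becomes $v_\chi\imp v_{\Box\chi}$, which follows from (\ref{horn}) because $e_l(\Box\chi)=v_\chi$ for every $l$. Axiom $\ax T$ holds at each legal tuple. Axiom $\ax D$ follows from $\n b_1$.

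The formulas $v_\chi$ therefore satisfy (\ref{horn}) with inputs $\bar b$. By minimality, $H_{\theta_i}(\bar b)$ implies $v_{\theta_i}$, and so implies $b_i$. Thus $\vdash C'\imp C$.

\textbf{[Counting the true boxes]} We derive $T_k(\bar c)\imp C$ for $k=N+1,\dots,0$. The first case is trivial. Suppose $\vdash T_{k+1}(\bar c)\imp C$, and fix $i$. Regard $W_i$ as a classical formula in $N$ arguments, and let $V$ be the lattice formula $W_i^-$ for this $k$. We claim that
\begin{equation}\label{count}
\vdash H_{\theta_i}(d_1,\dots,d_m)\land T_k(\bar d)\land V(\bar d)\imp\theta_i'.
\end{equation}
Assume the antecedent. If $T_{k+1}(\bar c)$ holds, then so does $C$, and we conclude by (\ref{cons}) and Lemma~\ref{select}(a). Otherwise at most $k$ of the $c_s$ hold, while at least $k$ of the $d_s$ do. As $d_s$ implies $c_s$, (\ref{th}) and monotonicity give $d_s\equiv c_s$ for all $s$. So $\Refl$ and $V(\bar c)$ hold. By (\ref{slice2}), $W_i$ fails, and Lemma~\ref{select}(c) gives $\theta_i'$.

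The antecedent of (\ref{count}) is a lattice formula in the literals $\xi_s$ and $c_s$. Transfer turns $d_s$ into $c_s\land\Box c_s$, which is equivalent to $c_s$ by $[\ax4]$. With Lemma~\ref{select}(b) we obtain
\[
\vdash H_{\theta_i}(\bar b)\land T_k(\bar c)\land V(\bar c)\imp b_i .
\]
By (\ref{slice2}), $\vdash T_k(\bar c)\imp W_i\lor V(\bar c)$. Since $i$ was arbitrary, $\vdash T_k(\bar c)\imp C'$, and hence $\vdash T_k(\bar c)\imp C$.

For $k=0$ this is $\vdash C$, and (\ref{cons}) gives $\vdash\sigma$.
\end{proof}

\subsection{Transitive euclidean frames}

\begin{lemma}
Theorem~\ref{main}(1) holds for $X\in\{\ax{45},\ax{D45},\ax{B45},\ax{T45}\}$.
\end{lemma}

\begin{proof}
Write the antecedent of Lemma~\ref{select}(c) as a lattice formula in the literals $\xi_s,c_s,\n c_s$, and apply Transfer. The conjunct $\Refl$ becomes $\bigwedge_s(\Box\n c_s\lor c_s)$, which is derivable by $[\ax5]$. The image of the conjunct $\n W_i$ follows from $\n W_i$ itself, by monotonicity, since $c_s\imp\Box c_s$ and $\n c_s\imp\Box\n c_s$. With Lemma~\ref{select}(b) we get $\vdash W_i\lor b_i$.

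Put $\bar t_0=\bar p$. Define $e_0,\dots,e_m$ by $e_l(p_r)=t_{lr}$ and $e_l(\Box\chi)=v_\chi$, where now
\[
v_\chi:=\bigwedge_{0\le l\le m}\bigl(\Leg(\bar t_l)\imp e_l(\chi)\bigr).
\]
The induction used in Lemma~\ref{K4} gives $\vdash v_{\theta_i}\equiv b_i$. Hence $\vdash e_0(\sigma)\equiv\sigma$.

By induction along $\Pi$ we derive, for each line $\lambda$, both $e_0(\lambda)$ and all the formulas $\Leg(\bar t_l)\imp e_l(\lambda)$. Axiom K and necessitation are immediate. Axioms $\ax4$ and $\ax5$ hold because $e_l(\Box\chi)$ does not depend on $l$. Axiom $\ax D$ follows from $\n b_1$. Axioms $\ax T$ and $\ax B$ hold at every legal tuple, so it remains to check them under $e_0$.

If $\ax T\in X$, then $\bar t_0$ is legal by the axioms $b_i\imp\theta_i$. Suppose $\ax B\in X$. By $[\ax4]$ and $[\ax B]$, the formula $b_i\land\n\theta_i$ implies $\Box b_i\land\Box\n b_i$, and hence implies $b_1$. So either $\bar t_0$ is legal or $b_1$ holds. In the latter case no tuple is legal, every $v_\chi$ holds, and so does the image of axiom $\ax B$.
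\end{proof}

This completes the proof of Theorem~\ref{main}(1).

\section{Frames over which it has a price}\label{costly}

Both lower bounds test a plain derivation at a world that need not exist. Let $\D$ be a derivation in $\PK X^-$. A \emph{$\D$-literal} is $\varphi$ or $\n\varphi$, for a subformula $\varphi$ occurring in $\D$. The \emph{clause} of a line $\Gamma\Ra\Delta$ is $\n\Gamma\cup\Delta$. A set $\Phi$ of $\D$-literals is \emph{closed} if it contains a member of the clause of a line whenever it contains the complements of all the other members.

A \emph{phantom} over $\Phi$ is an assignment of truth-values to the subformulas of $\D$ which is classical on the lattice connectives and satisfies
\[
\fr\varphi\text{ is true iff }\n\varphi\in\Phi,\qquad\sm\varphi\text{ is true iff }\varphi\notin\Phi .
\]
The values of the variables may be chosen freely.

\begin{lemma}\label{phantom}
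If a phantom over a closed set satisfies the axioms from $X$ used in $\D$, then it satisfies every line of $\D$.
\end{lemma}

\begin{proof}
Only the modal rules need attention. If the conclusion of $[{\Ra}\fr]$ were false, we would have $\Gamma\cup\n\Delta\subseteq\Phi$ and $\n\varphi\notin\Phi$. This contradicts closure for the clause of the premise. The same argument, with $\varphi$ in place of $\n\varphi$, applies to $[\sm{\Ra}]$.
\end{proof}

\subsection{Symmetry}

Let $k=\lfloor\sqrt n\rfloor$. Below, $u,v$ range over the vertices $1,\dots,n$, the index $c$ over the colours $1,\dots,k$, and $i,j$ over $0,\dots,k$. Put
\[
\Col:=\bigwedge_u\bigvee_cs_{uc},\qquad\Same_{uv}:=\bigvee_c(s_{uc}\land s_{vc}).
\]
Our version of the tautologies of~\cite{Hru} is the plain sequent $S_n$:
\[
\bigwedge_i\bigvee_ur_{iu},\ \ \bigwedge_{u,v}(z_{uv}\lor\fr\Same_{uv})\ \Ra\ \bigvee_{i<j}\bigvee_{u,v}(r_{iu}\land r_{jv}\land z_{uv}),\ \ \fr\Col .
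\]
The case $u=v$ is included. A countermodel would provide $k+1$ vertices, together with a successor that colours them with $k$ colours and gives no two of them a common colour. So $S_n$ is valid on all frames, and by Lemma~\ref{KDT} and the completeness of K it is derivable in $\PK^-$.

\begin{lemma}[cf.~\cite{Jsf}]\label{short}
$S_n$ has a derivation of size $n^{O(1)}$ in $\PK\ax B^\sim$.
\end{lemma}

\begin{proof}
It suffices to prove $A\imp\Box\n\Col$ in $\mathrm H\ax B$, where
\[
A:=\bigwedge_i\bigvee_ur_{iu}\ \land\ \bigwedge_{i<j}\bigwedge_{u,v}(r_{iu}\land r_{jv}\imp\Box\n\Same_{uv}).
\]
Enumerate the variables $s_{uc}$ as $s_1,\dots,s_M$. We thin out the colourings bit by bit, much as in distributed symmetry breaking~\cite{AGLP}:
\[
B_0:=\Col,\qquad E_a:=\Box\n(B_{a-1}\land s_a),\qquad B_a:=B_{a-1}\land\bigl(s_a\lor\Box(A\imp E_a)\bigr).
\]
Put $\tau_a=\n E_a$. Then $\n\tau_a$ implies $\Box(B_M\imp\n s_a)$. By axiom $\ax B$, the formula $A\land\tau_a$ implies $\Box\n\Box(A\imp E_a)$, and therefore $\Box(B_M\imp s_a)$. Induction on the subformulas $\gamma(\bar s)$ of $\Col$ and $\Same_{uv}$ now proves
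\[
A\land\gamma(\bar\tau)\imp\Box(B_M\imp\gamma),\qquad A\land\n\gamma(\bar\tau)\imp\Box(B_M\imp\n\gamma).
\]

Assume $A\land\n\Box\n B_M$. We obtain $\Col(\bar\tau)$, and $\Box\n\Same_{uv}\imp\n\Same_{uv}(\bar\tau)$. The formulas $P_{ic}=\bigvee_u(r_{iu}\land\tau_{uc})$ then place $k+1$ pigeons in $k$ holes without collision. The pigeonhole principle has polynomial EF proofs~\cite{CR}. So we have a polynomial proof of $A\imp\Box\n B_M$.

Suppose that $A\imp\Box\n B_a$ has been proved. As $B_{a-1}\land s_a$ implies $B_a$, we can prove $A\imp E_a$. Necessitation then gives $B_{a-1}\imp B_a$, and hence $A\imp\Box\n B_{a-1}$. After $M$ such steps we reach $A\imp\Box\n\Col$.
\end{proof}

For the lower bound we use the following result.

\begin{theorem}[Alon and Boppana~\cite{AB}]\label{AB}
For $k=\lfloor\sqrt n\rfloor$, a monotone circuit in the edge variables that accepts all $n$-vertex graphs with a $(k+1)$-clique and rejects all $k$-colourable ones has size $2^{\Omega(n^{1/4})}$.
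\end{theorem}

Lemma~\ref{short} shows that small circuits of this kind cannot be extracted from symmetric derivations in general, because a successor can look back at the world it came from. We shall give each successor two further neighbours, which hide that world from plain formulas.

\begin{lemma}\label{long}
For $X\in\X_2$, every derivation $\D$ of $S_n$ in $\PK X^-$ has size $2^{\Omega(n^{1/4})}$.
\end{lemma}

\begin{proof}
\textbf{[A model]} Let $\mathcal K$ be the set of all maps from vertices to colours. The worlds are $g$, $h$, and two worlds $f,f'$ for each $f\in\mathcal K$. Accessibility is the least reflexive symmetric relation that joins $h$ to every world, and joins $f'$ to both $f$ and $g$.

At $h$ all variables are false. At $f$ exactly the variables $s_{u,f(u)}$ are true. At $g$ and at each $f'$, the variables $s_{uc}$ are false and all others are true. By soundness, every line of $\D$ holds at every world.

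For plain $\varphi$ we have:
\begin{itemize}
\item[(i)] If $\varphi$ is true at $h$, then it is true everywhere. Consequently, at any world, $\sm\varphi$ is true iff $\varphi$ is false at $h$.
\item[(ii)] If $\varphi$ is true at some $f'$, then it is true at $g$. Consequently, $\fr\varphi$ is true at $g$ iff $\varphi$ is false at $g$.
\end{itemize}
Both are proved by induction on $\varphi$, and only the modal cases need comment. For (i), if $\fr\psi$ is true at $h$, then $\psi$ is false everywhere. If $\sm\psi$ is true at $h$, then $\psi$ is false somewhere, hence false at $h$, and every world sees $h$. For (ii), the value of $\sm\psi$ is constant by (i). If $\fr\psi$ is true at $f'$, then $\psi$ is false at $g$. By (i) and the induction hypothesis, $\psi$ is then false at all neighbours of $g$.

\textbf{[A circuit]} For a $\D$-literal $\theta$ put
\[
[\theta]=\{f\in\mathcal K:\theta\text{ is true at }f\},\qquad[\theta]'=\{f\in\mathcal K:\theta\text{ is true at }f'\}.
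\]
Let $\A$ consist of $\mathcal K$, all these sets, and the following intersections. For each line and each member of its clause, list the other members as $\theta_1,\dots,\theta_q$, and include $[\n\theta_1]\cap\dots\cap[\n\theta_a]$ for all $a\le q$. The cardinality of $\A$ is at most quadratic in the size of $\D$, up to a constant factor. Note that $[\n\Col]=\varnothing$.

For a graph $E$, let $\A_E$ be the least subfamily of $\A$ such that:
\begin{itemize}
\item it contains $\mathcal K$ and, for each edge $\{u,v\}$, the set $[\n\Same_{uv}]=\{f:f(u)\ne f(v)\}$;
\item it contains $Z\in\A$ whenever it contains sets $Z_1,Z_2$ with $Z_1\cap Z_2\subseteq Z$.
\end{itemize}
Computing $\A_E$ in $|\A|$ stages gives a monotone circuit with $O(|\A|^4+n^2)$ gates that tests whether $\varnothing\in\A_E$. If $f$ properly colours $E$, then every member of $\A_E$ contains $f$, so the circuit rejects $E$. By Theorem~\ref{AB}, it remains to show that it accepts every $E$ with a clique $u_0,\dots,u_k$.

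\textbf{[A phantom]} Let $\Phi$ be the set of $\D$-literals $\theta$ that are true at both $g$ and $h$ and satisfy $[\theta]\in\A_E$. This set is closed, because the lines of $\D$ hold everywhere and $\A$ contains the required intersections. By (i), a plain subformula belongs to $\Phi$ iff it is true at $h$.

Let $o$ be the phantom over $\Phi$ whose true variables are the $r_{iu_i}$, and those $z_{uv}$ for which $\{u,v\}$ is not an edge. For subformulas $\varphi$ of $\D$ we claim:
\begin{itemize}
\item[(iii)] If $\varphi$ is true at $h$, then it is true at $o$. If $\varphi$ is true at $o$, then it is true at $g$, and $[\varphi]'\in\A_E$.
\end{itemize}
No variable is true at $h$, and a variable true at $o$ is true at $g$ and at all $f'$. The lattice cases follow from the closure conditions on $\A_E$. A formula $\sm\psi$ has the same value at $o$ as at every world. If $\fr\psi$ is true at $h$, then $\psi$ is false everywhere, so $\n\psi\in\Phi$.

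Suppose finally that $\fr\psi$ is true at $o$. Then $\psi$ is false at $g$, and so by (i) and (ii) also at $h$ and at every $f'$. Hence $\fr\psi$ is true at $g$, and it is true at $f'$ exactly when $\psi$ is false at $f$. Thus $[\fr\psi]'=[\n\psi]\in\A_E$, which proves (iii).

\textbf{[The axioms hold at $o$]} For $[\ax D]$, note that $\n\top\notin\Phi$.

For $[\ax T]$, if $\varphi$ is false at $o$, then it is false at $h$, so $\sm\varphi$ is true at $o$. If $\varphi$ is true at $o$, then it is true at $g$, so $\fr\varphi$ is false at $o$.

For $[\ax B]$, if $\sm\sm\varphi$ is true at $o$, then $\sm\varphi$ is false at $h$. So $\varphi$ is true at $h$, and hence at $o$. For the other half, let $\varphi$ be true at $o$. Then $\varphi$ is true at $g$, so $\fr\varphi$ is false at $g$ and at $h$. Since $f$ sees $f'$, we have $[\varphi]'\subseteq[\n\fr\varphi]$, and so $[\n\fr\varphi]\in\A_E$. Thus $\n\fr\varphi\in\Phi$, and $\fr\fr\varphi$ is true at $o$.

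By Lemma~\ref{phantom}, $o$ satisfies $S_n$. Both formulas on the left of $S_n$ are true at $o$. The first one on the right is false, because the $u_i$ form a clique. Hence $\fr\Col$ is true at $o$, and $\varnothing=[\n\Col]\in\A_E$.
\end{proof}

\subsection{Euclidean frames}

Here a world may see just a part of a cluster. Classical negation allows us to name witnesses anywhere in that cluster. Plain modal formulas may be decided by two extremal worlds of the cluster, and so tell us nothing about the rest.

\begin{lemma}\label{euclid}
For $X\in\X_3$, the assertion in Theorem~\ref{main}(3) implies that EF has feasible interpolation.
\end{lemma}

\begin{proof}
Take an EF refutation of $\alpha(\bar x,\bar y)\land\beta(\bar x,\bar z)$, with $\alpha,\beta$ in negation normal form. Choose new variables $q_r$ for the $x_r$, and a new partner $w'$ for each variable $w$ in $\bar y,\bar z$. Obtain plain formulas $\alpha^*,\beta^*$ by replacing the classical literals $x_r$, $\n x_r$, $\n w$ with $\fr q_r$, $\fr\fr q_r$, $w'$, respectively. Consider the plain sequent
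\begin{equation}\label{pair}
\{\fr(w\land w'):w\in\bar y,\bar z\}\ \Ra\ \fr\alpha^*,\ \fr\beta^*.
\end{equation}

\textbf{[A short derivation with $\n$]} Work first in $\mathrm H\ax{T45}$, that is, in S5, and write $\Diamond$ for $\n\Box\n$. Put
\[
A_0:=\alpha(\fr\bar q,\bar y),\qquad u_r:=\Diamond(A_{r-1}\land y_r),\qquad A_r:=A_{r-1}\land(y_r\equiv u_r).
\]
Each classical combination $\mu$ of boxed formulas has polynomial proofs of $\mu\imp\Box\mu$ and $\n\mu\imp\Box\n\mu$. Splitting on $u_r$, we prove $\Diamond A_{r-1}\imp\Diamond A_r$. The last $A_r$ implies $\alpha(\fr\bar q,\bar u)$, which is such a combination. Hence we prove $\Diamond A_0\imp\alpha(\fr\bar q,\bar u)$. Do the same for $\beta$.

Let $\kappa=\bigwedge_w\n(w\land w')$. Since $\fr\fr q_r\imp\n\fr q_r$, the formula $\kappa\land\alpha^*$ implies $A_0$, and likewise for $\beta$. Substituting into the given refutation, we obtain a polynomial S5 proof of $\n\delta$, where
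\[
\delta:=\Diamond(\kappa\land\alpha^*)\land\Diamond(\kappa\land\beta^*).
\]
Prefix $\Box$ to every line. The boxed axioms $\ax T$ and $\ax4$ are instances of fixed theorems of K5, so we can fill in a polynomial $\mathrm H\ax5$-proof of $\Box\n\delta$. Axiom $\ax5$ also gives $\delta\imp\Box\delta\land\Diamond\top$. Thus $\mathrm H\ax5$ has a polynomial proof of $\n\delta$, and therefore of (\ref{pair}).

\textbf{[Interpolation]} By assumption, (\ref{pair}) has a polynomial derivation $\D$ in $\PK X^-$. Given $\bar a$, take as worlds all assignments to the variables of $\D$ with $q_r=1-a_r$, and let the relation be universal. Then $\fr q_r$ and $\fr\fr q_r$ have the values $a_r$ and $1-a_r$.

In this model, formulas headed by a modality have constant values. So each plain formula is monotone in the variables other than $\bar q$. It follows that $\fr\varphi$ is true iff $\varphi$ is false at the greatest assignment, and $\sm\varphi$ is true iff $\varphi$ is false at the least one. We can therefore compute in polynomial time which $\D$-literals are true everywhere.

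Let $\Phi$ be the least closed set containing those literals and all $\n(w\land w')$. It too is computable in polynomial time. By soundness, its members are true at all worlds satisfying $\kappa$.

A phantom over $\Phi$ satisfies $[\ax D]$, because such worlds exist. It satisfies $[\ax5]$, because for each literal $\theta$ one of $\theta$ and $\n\Box\theta$ is true everywhere. By Lemma~\ref{phantom}, applied to (\ref{pair}), either $\n\alpha^*\in\Phi$ or $\n\beta^*\in\Phi$.

A satisfying assignment for $\alpha(\bar a,\bar y)$ would give a world satisfying $\kappa\land\alpha^*$. So in the first case $\alpha(\bar a,\bar y)$ is unsatisfiable, and in the second $\beta(\bar a,\bar z)$ is. With $\D$ fixed, this algorithm is the required circuit.
\end{proof}

The next lemma shows that an unconditional separation for these two logics would require a major advance in classical complexity theory.

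\begin{lemma}\label{barrier}
If $\mathrm{NP}\subseteq\mathrm{P/poly}$ and EF is polynomially bounded, then the assertion in Theorem~\ref{main}(3) is true for $X\in\X_3$.
\end{lemma}

\begin{proof}
We use the notation of Section~\ref{closure}, and $\Leg$ from Section~\ref{trans}. Any instance of a tautology may now be added at polynomial cost. For a literal $c=\Box\theta$ we have
\begin{equation}\label{rigid}
\vdash\Box\n c\lor c\qquad\text{and}\qquad\vdash\Box\n c\lor\Box c .
\end{equation}
The first is $[\ax5]$. For the second, transfer $\n\Box\n c\imp c$ and use $[\ax5]$ for $\n c$.

For bits $\bar a$, let $\mathcal M_{\bar a}$ be the model, possibly empty, with universal relation on the assignments $\bar x$ that are legal when $\bar b=\bar a$. Let $u_i(\bar a)$ say that $\Theta_i(\bar x,\bar a)$ holds for all these $\bar x$. For $\chi\in S$, let $v_\chi(\bar a)$ say that $\chi$ is true throughout $\mathcal M_{\bar a}$. These predicates are computable in polynomial time with an NP oracle, so they have polynomial circuits. Write $u_i(\bar b)$ and $v_\chi(\bar b)$ as lattice formulas in the literals $b_j,\n b_j$. Let $u_i^\Box$ and $v_\chi^\Box$ result from boxing those literals.

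Put
\[
Q:=\bigwedge_j(\n b_j\lor\theta_j)\land\bigwedge_j(\n\Box\n b_j\lor\n b_j).
\]
Boxing the displayed literals of $Q$ gives a conjunction of instances of the first part of (\ref{rigid}). Since $Q\land u_i(\bar b)\imp\theta_i$ is tautological, Transfer gives $\vdash u_i^\Box\imp b_i$.

Under $Q$, (\ref{rigid}) gives $b_j\imp\Box b_j$ and $\n b_j\imp\Box\n b_j$. So $u_i(\bar b)$ implies $u_i^\Box$, and hence $u_i(\bar b)\equiv b_i$ for all $i$. When $Q$ and these equivalences hold, $\bar p$ is a world of $\mathcal M_{\bar b}$, and induction on $i$ shows that $\theta_i$ has there the value $\Theta_i(\bar p,\bar b)$.

Give the formulas $H$ one more input for each $\chi\in S$, which puts $\chi$ into the initial set. Take $\bar\theta$ and the $v_\chi(\bar b)$ as inputs. Under the conditions just stated, every member of the closure is true at $\bar p$ in $\mathcal M_{\bar b}$. Therefore
\[
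\vdash Q\land H_{\theta_i}(\bar\theta;\bar v(\bar b))\imp\theta_i,
\]
and Transfer gives $\vdash H_{\theta_i}(\bar b;\bar v^\Box)\imp b_i$.

Define $e(p_r)=p_r$ and $e(\Box\chi)=H_\chi(\bar b;\bar v^\Box)$. Then $\vdash e(\Box\theta_i)\equiv b_i$, and so $\vdash e(\sigma)\equiv\sigma$. Axioms K and $\ax D$, and necessitation, are treated as in Lemma~\ref{KDT}. For axiom $\ax5$, take $a_j=\Box b_j$. By (\ref{rigid}) and monotonicity, $v_\chi(\bar a)\imp v_\chi^\Box$ for every $\chi$. Since $v_\chi(\bar a)\lor v_{\n\Box\chi}(\bar a)$ is tautological, the image of the axiom follows. Hence $\vdash\sigma$, and Lemma~\ref{flat} applies.
\end{proof}

Without its two assumptions, this argument still produces a plain derivation of some size. So Lemma~\ref{euclid} reflects a difference in size, and no incompleteness of the plain systems. Theorem~\ref{main}(3) is now proved.

\section{What the adjustment connectives recover}\label{adjust}

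\begin{lemma}\label{recover}
Theorem~\ref{main}(4) holds.
\end{lemma}

\begin{proof}
For $X\in\X_1$ it follows from part~(1). For the other sets $X$, the sequent $\Ra\fr\fr\top$ is derivable. It follows from $[\ax B]$ directly, and from $[\ax5]$ together with $\fr\top\Ra\fr\fr\top$.

Take a $\PK X^\sim$-derivation of a plain sequent $\Gamma\Ra\Delta$. Replace $\n$ throughout by
\[
\neg\psi:=(\fr\psi\land{\circ}\psi)\lor{\bullet}\psi,
\]
the formula that defines classical negation over serial frames in~\cite{LMZ}. The system $\PK$ derives $\Ra\psi,\neg\psi$. Since $[{\Ra}\fr]$ yields $\fr\psi\Ra\fr\top,\sm\psi$, it also derives $\psi,\neg\psi\Ra\fr\top$.

Add $\fr\top$ to the right of every translated line. The rules for $\n$ become cuts with the two sequents just displayed. In a modal rule, the added formula produces $\fr\fr\top$ on the left; we cut it away and then weaken. The other rules and axioms are preserved. We obtain a $\PK X$-derivation of $\Gamma\Ra\Delta,\fr\top$.

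If $X$ contains $\ax D$ or $\ax T$, cut with $\fr\top\Ra$. Otherwise $X$ is $\ax B$ or $\ax5$. In the notation of Section~\ref{closure}, the evaluation with $e(p_r)=p_r$ and $e(\Box\chi)=\top$ turns $\Pi$ into a classical proof of $\Theta_0(\bar p,\top,\dots,\top)$. Transfer gives $\vdash b_1\imp b_i$, and $b_1$ is $\fr\top$. So $\fr\top,\Gamma\Ra\Delta$ has a flat derivation, and by Lemma~\ref{flat} a plain one. One more cut completes the proof.
\end{proof}

Lemmas~\ref{short}, \ref{long} and~\ref{recover} together give Theorem~\ref{main}(2).

\section{Settling the account}

\paragraph{Negation without complement}
For the eight systems of~\cite{LMZ}, the table below compares the definability results of that paper (its Theorem~6.1) with what the adjustment connectives can save on plain sequents.
\begin{center}
\begin{tabular}{l|ll}
&at most a polynomial&an exponential\\\hline
$\n$ definable&PKD, PKT, PKF, PKD4&PKDB\\
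$\n$ not definable&PK, PK4&PKB
\end{tabular}
\end{center}
All four combinations occur, so definability is no guide to the deductive value of these connectives. In PKT they define classical negation, and yet can be dispensed with at polynomial cost. In PKB they do not define it, and yet no use of cut on plain formulas can take their place.

\paragraph{What a detour may save}
Our lower bounds hold all the more when formulas are written out as trees. The simulations and the short derivations, however, rely on shared subformulas. We leave open whether Theorem~\ref{main}(1) holds when every symbol is counted, as its classical ancestor does~\cite{BKKK}. The formulas $H_\chi$ are the first obstacle.

\paragraph{The road ahead}
For K5 and KD5 a gap remains between our necessary condition and our sufficient one. The same questions may also be asked of Dunn's positive modal logic~\cite{Dunn}. There the transitive case would need another idea, because the selection of witnesses in Section~\ref{trans} uses the fact that $\sm$ and $\fr$ reverse the order.

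\end{document}
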